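\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\q}{\boldsymbol{q}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A short proof of the Erlanson--Kleiner theorem\\
on capacity constrained verification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A principal who cannot use transfers assigns $m$ identical objects to $n>m$
agents and can audit only $k<m$ of their reports. For independent types with a
common positive density on $[0,1]$, Erlanson and Kleiner (2024) showed that a
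merit-with-guarantee rule is optimal among Bayesian incentive compatible
mechanisms. We give a short, self-contained proof of their theorem. The hard part
is to show that the rule is feasible, which requires an audit rule and a lottery.
We obtain both by adjusting the first best within intervals of types. The two
adjustments are mirror images of each other, and one balancing lemma delivers
both.

\medskip
\noindent\textit{Keywords}: Verification; Allocation without Transfers; Interim Rules

\noindent\textit{JEL classification}: D82
\end{abstract}

\section{Introduction}

We revisit the problem of a principal who has more objects than audits. Each of
$n$ agents wants one of $m$ identical objects and privately knows how much the
principal gains from giving it to him. These values are independent draws from a
positive density on $[0,1]$. Money cannot be used, but the principal can audit up
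to $k<m$ reports and withhold the object from an agent who lied.

\citet{EK} solved this problem. They showed that the best Bayesian incentive
compatible mechanism can be taken to be a \emph{merit-with-guarantee rule}. Such a
rule first awards objects on merit. Depending on the region in which his type
lies, an agent wins on merit if he is in the top $m$, if he is in the top $k$, or
never. A lottery for the leftover objects then secures every type a winning
probability of at least some number $\varphi$, the guarantee.

A counting argument shows that no mechanism does better than the best such rule.
The difficulty is to show that the rule can be carried out. The audits must be
spread over the merit winners so that no report wins unaudited with probability
above $\varphi$. The leftover objects must be spread over the other agents so that
each type in the lottery wins it with probability exactly $\varphi$. Both tasks
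are constrained by who has won on merit, and this varies with the type profile.

\medskip

Our proof starts from the first best, with the $k$ highest agents audited. Think
of each of the $n-m$ lowest agents as holding a \emph{blank}, which means that he
gets no object. We cut the type space into intervals of two kinds. In an interval
of the first kind we pass audits around among the merit winners. In an interval of
the second kind we pass blanks around among the agents who do not win on merit.
Since no audit and no object is ever added, the capacity constraints hold
automatically.

Reversing the order of the types turns the second task into the first, so one
lemma suffices. To prove it we minimize a sum of squares and examine the set of
types that win unaudited with probability above $\varphi$. Sliding this set to one
end of its interval shows that it has measure zero.

\subsection{Related Literature}

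Allocation with verification and without transfers was studied by \citet{BDL},
where audits are costly, and by \citet{MZ}, where penalties are limited. The
model, the merit-with-guarantee rule, its division into a merit stage and a
lottery, and the theorem proved here are all due to \citet{EK}.\footnote{We refer
throughout to the arXiv version of September 2024, and we know of no other proof
of the theorem. \citet{HL} cite a version dated 2026, which we have not seen.}
So is the upper bound in Lemma~\ref{lem:bound}, whose proof we include. Limited
audit capacity also appears in \citet{BE}, with a divisible good, and in
\citet{Taori}, with agents who arrive one at a time.

What we replace is the proof of feasibility. Erlanson and Kleiner first extend the
theorem of \citet{Border} to constraints that depend on the type profile, using
the network flows of \citet{CKM} and an approximation by finite type spaces
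\citep[see also][]{VS}. They classify the ways in which their three constraint
curves can cross, and they use supermodularity to reduce the Border inequalities
to symmetric sets. They then find the critical sets and check the inequalities,
once for the lottery and once for the audits. Our argument needs no flow network,
approximation, classification of crossings, or supermodularity. Like theirs, it
uses the top-$m$ and top-$k$ rules as benchmarks.

Our balancing lemma is itself a feasibility statement of Border's kind, and we
prove it in full. Its hypothesis is a condition on tail integrals, as in
\citet{HR}. The device of minimizing a sum of squared loads and examining the
overloaded set comes from \citet{Fujishige} and \citet{Hajek}. Related
least-squares arguments appear in \citet{GKRS} and \citet{GGKMS}. Our contribution
is the reduction to exchanges within intervals, the symmetry between audits and
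blanks, and the sliding estimate for the overloaded set.

\bigskip

Section~\ref{sec:model} sets up the model. Section~\ref{sec:opt} states the
theorem and splits it into a bound and a feasibility result.
Section~\ref{sec:why} explains feasibility, and Section~\ref{sec:con} concludes.
The appendix contains the proofs.

\section{Model and preliminaries}\label{sec:model}

There are $n$ agents, $m$ objects and $k$ audits, with $1\le k<m<n$.\footnote{If
$k=0$, incentive compatibility forces each agent's winning probability to be
constant. A uniform lottery is then optimal, and this is the rule of
Definition~\ref{def:mwg} with $\varphi=m/n$.} The types $t_1,\dots,t_n$ are
independent, with a common distribution function $F$ that has a strictly positive
density on $[0,1]$. Every agent strictly prefers one object to none, and the
principal earns $t_i$ if agent $i$ receives an object.

We describe agent $i$ by his quantile $q_i=F(t_i)$, which is uniform on $[0,1]$.
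An agent is \emph{in} a set if his quantile is. His \emph{rank} is one plus the
number of agents with higher quantiles. All sets and functions are Borel, and
$|S|$ is the Lebesgue measure of $S$.

A \emph{mechanism} maps the reported profile $\q$ and an independent uniform
random number $s$ to decisions $p_i,a_i\in\{0,1\}$ with $\sum_i p_i\le m$ and
$\sum_i a_i\le k$. Here $p_i=1$ means that $i$ is to receive an object and $a_i=1$
means that he is audited. A liar who is audited receives nothing. The mechanism is
therefore \emph{Bayesian incentive compatible} (BIC) if
\begin{equation}\label{eq:bic}
\E_{\q_{-i},s}\big[p_i(q',\q_{-i},s)\big]\ \ge\
\E_{\q_{-i},s}\big[p_i(q,\q_{-i},s)\,(1-a_i(q,\q_{-i},s))\big]
\quad\text{for all } i,q,q'.
\end{equation}
As in \citet{EK}, the principal's problem is to maximize $\E[\sum_i p_it_i]$ over
BIC mechanisms. Replacing $a_i$ by $a_ip_i$ affects neither \eqref{eq:bic} nor the
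objective, so we require $a_i\le p_i$ from now on.

\paragraph{Interim rules}
A mechanism \emph{induces} the interim rules
\[
P(q):=\frac1n\sum_i\E_{\q_{-i},s}[p_i(q,\q_{-i},s)],\qquad
A(q):=\frac1n\sum_i\E_{\q_{-i},s}[a_i(q,\q_{-i},s)].
\]
Averaging \eqref{eq:bic} over $i$ shows that a BIC mechanism satisfies
\begin{equation}\label{eq:ic}
P(q)-A(q)\ \le\ \varphi\ \le\ P(q)\qquad\text{for all }q,
\end{equation}
with $\varphi=\inf P$. Conversely, suppose a mechanism satisfies \eqref{eq:ic} for
some $\varphi$. If we permute the agents' names uniformly at random before running
it, each agent faces the averages $P$ and $A$. The resulting mechanism is
symmetric and BIC, and it induces the same interim rules.

\section{Optimal mechanism}\label{sec:opt}

\subsection{Bounding the principal's payoff}

For $0\le j\le n$, let $R_j(q)$ be the probability that an agent with quantile $q$
has rank at most $j$. This is a nondecreasing polynomial in $q$, and $R_0=0$.
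Counting the agents above $q$ who have rank at most $j$ gives
\begin{equation}\label{eq:count}
n\int_q^1R_j=\E\big[\min\{j,\ \#\{i:q_i>q\}\}\big].
\end{equation}
The three constraint curves of Erlanson and Kleiner can thus be written as
\[
c^{allo}(q):=n\int_q^1R_m,\qquad
c^{aud}_\varphi(q):=n\int_q^1(R_k+\varphi),\qquad
c^{ic}_\varphi(q):=m-nq\varphi .
\]
They bound the expected number of winners above $q$ by using, in turn, the supply
of objects, the supply of audits, and the guarantee owed to the agents below $q$.
For $0\le\varphi\le m/n$, their minimum
\[
c_\varphi:=\min\{c^{allo},c^{aud}_\varphi,c^{ic}_\varphi\}
\]
is continuous, concave and piecewise polynomial, and $c_\varphi(1)=0$.

\begin{definition}\label{def:mwg}
The \emph{merit-with-guarantee rule} with guarantee $\varphi\in[0,m/n]$ is the pair
\[
P_\varphi:=-\tfrac1n\,c_\varphi',\qquad A_\varphi:=P_\varphi-\varphi,
\]
where $c_\varphi'$ is the right derivative (at $q=1$, the left derivative).
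\end{definition}

Let
\[
\Phi:=\Big[\frac{m-k}{n},\frac mn\Big],\qquad
V(\varphi):=\int_0^1c_\varphi(F(t))\,dt .
\]

\begin{theorem}[\citealp{EK}]\label{thm:main}
In the model of Section~\ref{sec:model}, a merit-with-guarantee rule is optimal.
More precisely, $V$ attains its maximum on $\Phi$. For each maximizer $\varphi$,
the pair $(P_\varphi,A_\varphi)$ is induced by a BIC mechanism, and no BIC
mechanism gives the principal a higher expected payoff.
\end{theorem}

The easy half of the theorem is the following bound.

\begin{lemma}\label{lem:bound}
Every BIC mechanism yields at most $V(\varphi)$ for some $\varphi\in\Phi$. A
mechanism that induces $P_\varphi$ yields exactly $V(\varphi)$.
\end{lemma}

\subsection{How to induce a merit-with-guarantee rule}

Fix $\varphi\in\Phi$ and divide $[0,1]$ according to which curve is lowest:
\[
C^{allo}:=\big\{c^{allo}<\min\{c^{aud}_\varphi,c^{ic}_\varphi\}\big\},\qquad
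C^{ic}:=\{c_\varphi=c^{ic}_\varphi\},\qquad
C^{aud}:=[0,1]\setminus(C^{allo}\cup C^{ic}).
\]
Let $\rho(q)$ equal $m$ on $C^{allo}$, $k$ on $C^{aud}$ and $0$ on $C^{ic}$. An
agent with quantile $q$ is a \emph{merit winner} if his rank is at most $\rho(q)$.
The curves are polynomials, so each region is a finite union of intervals. Hence,
with finitely many exceptions,
\begin{equation}\label{eq:P}
P_\varphi(q)=
\begin{cases}
R_m(q)&\text{if }q\in C^{allo},\\
R_{\rho(q)}(q)+\varphi&\text{otherwise.}
\end{cases}
\end{equation}

The other half of the theorem is that this rule is feasible.

\begin{proposition}\label{prop:feasible}
For every $\varphi\in\Phi$ there is a symmetric BIC mechanism that induces
$(P_\varphi,A_\varphi)$ at every quantile. At almost every profile, it gives an
object to each merit winner and gives all remaining objects to agents outside
$C^{allo}$.
\end{proposition}

\section{Why a merit-with-guarantee rule is feasible}\label{sec:why}

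Since $c^{allo}(0)=c^{ic}_\varphi(0)$ and $c^{allo}(1)=c^{aud}_\varphi(1)$, the
region $C^{allo}$ is an open subset of $(0,1)$. Call the closures of its
components \emph{efficient blocks}. Call the components of its complement that
have positive length \emph{lottery blocks}. The blocks are finitely many closed
intervals that cover $[0,1]$ and overlap only at endpoints.

Suppose we give the objects to the top $m$ agents and audit the merit winners in
the top $k$. An agent then wins unaudited with probability $R_m-R_k$ in an
efficient block and with probability $R_m-R_\rho$ in a lottery block, where
$R_\rho(q):=R_{\rho(q)}(q)$. These probabilities may exceed $\varphi$. The next
lemma says that their averages do not, provided we average from the top of an
efficient block and from the bottom of a lottery block.

\begin{lemma}\label{lem:blocks}
Let $\varphi\in\Phi$.
\begin{enumerate}[(a)]
\item We have $\varphi\le P_\varphi\le1$, and $C^{ic}$ is an interval containing
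$0$. In particular, $\rho$ is nondecreasing on each lottery block.
\item If $q$ lies in an efficient block $[\alpha,\beta]$, then
$\int_q^\beta(R_m-R_k-\varphi)\le0$.
\item If $q$ lies in a lottery block $[\alpha,\beta]$, then
$\int_\alpha^q(R_m-R_\rho-\varphi)\le0$, with equality at $q=\beta$.
\end{enumerate}
\end{lemma}

It remains to turn bounds on averages into bounds for each type. We do this for
abstract \emph{tickets}, which will be either audits or blanks. Fix an interval
$B=[\alpha,\beta]\subseteq[0,1]$, an integer $\kappa\ge0$, and a nondecreasing
function $\lambda:B\to\{\kappa,\dots,n\}$. An agent is \emph{eligible} if his
quantile $q$ lies in $B$ and his rank is at most $\lambda(q)$. Initially, each
agent in $B$ with rank at most $\kappa$ holds a ticket.

A \emph{reassignment} hands all these tickets to distinct eligible agents, in a
way that may be random and may depend on the whole profile. An eligible agent left
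without a ticket is \emph{unserved}. The \emph{load} of the reassignment is
\[
\ell(q):=\frac1n\sum_i\Pr(i\text{ is unserved}\mid q_i=q),\qquad q\in B .
\]
If no ticket is moved, the load is $L(q):=R_{\lambda(q)}(q)-R_\kappa(q)$.

\begin{lemma}[Balancing]\label{lem:balance}
If $\int_q^\beta(L-\varphi)\le0$ for all $q\in B$, then some reassignment has load
$\ell\le\varphi$ almost everywhere on $B$. If in addition
$\int_\alpha^\beta(L-\varphi)=0$, then $\ell=\varphi$ almost everywhere on $B$.
\end{lemma}

We apply the lemma to each block as shown in the table. In both columns, the
unserved agents are exactly those who win without an audit.

\begin{center}
\begin{tabular}{l|l|l}
 & Efficient block & Lottery block\\ \hline
Ranks are counted from & the top & the bottom\\
A ticket is & an audit & a blank\\
Eligible agents are & the merit winners & all but the merit winners\\
$\kappa$ and $\lambda$ & $k$ and $m$ & $n-m$ and $n-\rho$\\
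Initial load & $R_m-R_k$ & $R_m-R_\rho$
\end{tabular}
\end{center}

\begin{example}
Let $(n,m,k)=(3,2,1)$ and $\varphi=\frac13$. Then
$c^{aud}_\varphi\le c^{ic}_\varphi$ and $c^{allo}-c^{aud}_\varphi=q(1-q)(1-2q)$.
So $[0,\frac12]$ is a lottery block and $[\frac12,1]$ is an efficient block. The
initial load is $2q(1-q)$ on both. It peaks at $\frac12$ and averages $\frac13$
over each block. Balancing passes audits down toward $\frac12$ in the upper block
and blanks up toward $\frac12$ in the lower block, until the load is flat. The two
problems are exact reflections of each other.
\end{example}

\begin{remark}
The proof does not use the number of blocks, but the three-cutoff description of
\citet{EK} is easy to recover. For $1\le j<n$, the derivative $R_j'$ is the density
of the $j$th highest of $n-1$ uniform draws, so it is proportional to
$q^{n-1-j}(1-q)^{j-1}$. Thus $R_m'/R_k'$ is strictly decreasing, and $R_m-R_k$,
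which vanishes at $0$ and $1$, is single-peaked. The function
$G:=c^{allo}-c^{aud}_\varphi$ has derivative $n(\varphi-R_m+R_k)$, so it rises,
possibly falls, and then rises strictly to $G(1)=0$. Hence $\{q<1:G(q)\ge0\}$ is an
interval, possibly empty. Since $C^{aud}=\{G\ge0\}\setminus C^{ic}$, there are
$\gamma_1\le\gamma_2\le\gamma_3$ such that, up to finitely many points,
$C^{ic}=[0,\gamma_1]$, $C^{aud}=[\gamma_2,\gamma_3]$ and
$C^{allo}=[\gamma_1,\gamma_2]\cup[\gamma_3,1]$.
\end{remark}

\section{Conclusion}\label{sec:con}

We have derived the theorem of Erlanson and Kleiner from their counting bound and
one balancing lemma. The proof also shows how little the optimal mechanism needs to
depart from the first best. At almost every profile, each block receives as many
objects as it would under the efficient rule, and only the recipients within
lottery blocks change. The audit rule and the lottery come from least-squares
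problems, one for each block. We do not obtain closed forms for them.

\appendix
\section{Appendix}

\subsection{The upper bound}

\begin{proof}[Proof of Lemma~\ref{lem:bound}]
Writing $t_i=\int_0^1\mathbf 1\{t_i>t\}\,dt$ shows that a mechanism with interim
allocation $P$ yields
\[
\int_0^1\Big(n\int_{F(t)}^1P\Big)\,dt .
\]
Since $n\int_q^1P_\varphi=c_\varphi(q)$, this equals $V(\varphi)$ when
$P=P_\varphi$.

Now take any BIC mechanism and let $\varphi=\inf P$. As $n\int_0^1P\le m$, we have
$\varphi\le m/n$. The capacity constraints, \eqref{eq:ic} and \eqref{eq:count} give
\[
n\int_q^1P\le c^{allo}(q),\qquad
n\int_q^1P\le n\int_q^1(A+\varphi)\le c^{aud}_\varphi(q),\qquad
n\int_q^1P\le m-n\int_0^qP\le c^{ic}_\varphi(q).
\]
So the payoff is at most $V(\varphi)$. If $\varphi<\varphi_0:=(m-k)/n$, then
\[
c^{aud}_\varphi(q)\le c^{aud}_{\varphi_0}(q)\le k+n(1-q)\varphi_0
=c^{ic}_{\varphi_0}(q),
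\]
so $c_\varphi\le c_{\varphi_0}$ and the payoff is at most $V(\varphi_0)$.
\end{proof}

\subsection{Averages over blocks}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
(a) We have $c^{allo}(0)=c^{ic}_\varphi(0)=m\le k+n\varphi=c^{aud}_\varphi(0)$. So
$c_\varphi-c^{ic}_\varphi$ is concave, nonpositive and zero at $0$, and is
therefore nonincreasing. This gives $P_\varphi\ge\varphi$ and shows that $C^{ic}$
is an interval containing $0$. Likewise $c_\varphi(q)-n(1-q)$ is concave,
nonpositive and zero at $1$. It is therefore nondecreasing, which gives
$P_\varphi\le1$.

(b) The interior of the block is disjoint from $C^{ic}$, so $\beta\notin C^{ic}$
by (a). Also $\beta\notin C^{allo}$. Hence
$c^{aud}_\varphi(\beta)=c_\varphi(\beta)$, which equals $c^{allo}(\beta)$ by
continuity. It follows that
\[
n\int_q^\beta(R_m-R_k-\varphi)=c^{allo}(q)-c^{aud}_\varphi(q)\le0 .
\]

(c) Each of $\alpha$ and $\beta$ is $0$, $1$ or a boundary point of $C^{allo}$, so
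$c_\varphi=c^{allo}$ at both. By \eqref{eq:P},
\[
n\int_\alpha^q(R_m-R_\rho-\varphi)=n\int_\alpha^q(R_m-P_\varphi)
=c_\varphi(q)-c^{allo}(q)\le0,
\]
with equality at $q=\beta$.
\end{proof}

\subsection{Balancing the load}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
By the definition of the load, every reassignment and every bounded function $w$
satisfy
\begin{equation}\label{eq:load}
n\int_Bw\,\ell=\E\Big[\sum_{i\text{ unserved}}w(q_i)\Big].
\end{equation}

\emph{Step 1: Least squares.}
A reassignment specifies, at almost every profile, a probability vector over the
admissible sets of ticket holders. The reassignments thus form a nonempty, closed,
bounded and convex subset of the Hilbert space $L^2([0,1]^n;\mathbb R^{2^n})$. The
map from a reassignment to its load $\ell\in L^2(B)$ is linear and continuous, so
$\int_B\ell^2$ is a continuous convex function on this set. By weak compactness it
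attains its minimum. Fix a minimizer, with load $\ell$, and let
\[
S:=\{q\in B:\ell(q)>\varphi\}.
\]

\emph{Step 2: Almost surely, if an agent in $S$ is unserved, then all tickets are
held in $S$.}
Modify the minimizer as follows. Whenever it leaves an agent $i$ in $S$ unserved
while an agent $j$ outside $S$ holds a ticket, take the lexicographically first
such pair and pass $j$'s ticket to $i$. Let $\tilde\ell$ be the new load. Mixing
the minimizer with its modification cannot lower $\int_B\ell^2$. The first-order
condition and \eqref{eq:load} with $w=\ell$ give
\[
0\le n\int_B\ell\,(\tilde\ell-\ell)
=\E\big[(\ell(q_j)-\ell(q_i))\,\mathbf 1\{\text{a ticket is passed}\}\big].
\]
But $\ell(q_j)\le\varphi<\ell(q_i)$ whenever a ticket is passed, so this event has
probability zero.

\emph{Step 3: Counting the unserved agents in $S$.}
For $q\in B$ let
\[
U(q):=\big(S\cap(q,\beta]\big)\cup(\beta,1].
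\]
Call an agent with quantile $q\in S$ \emph{marked} if the number of other agents in
$U(q)$ is at least $\kappa$ and less than $\lambda(q)$. We claim that, almost
surely, $S$ contains at least as many marked agents as unserved ones.

Suppose there are $h$ tickets and $u>0$ unserved agents in $S$. By Step~2, $S$
contains $h+u$ eligible agents. Only $h$ agents in $B$ have rank at most $\kappa$,
so some agent in $B$ is outside the top $\kappa$. Hence none of the top $\kappa$
lies below $B$, and $\kappa-h$ of them lie above $\beta$. Now take any of the $u$
lowest eligible agents in $S$, and let $q$ be his quantile. At least $h$ agents in
$S$ are above him, so at least $h+(\kappa-h)=\kappa$ others are in $U(q)$. Fewer
than $\lambda(q)$ are, because he is eligible and $U(q)\subseteq(q,1]$. So these
$u$ agents are marked, as claimed.

\emph{Step 4: Sliding $S$ to the top of $B$.}
Let
\[
\sigma(q):=1-|U(q)|=\beta-\int_q^\beta\mathbf 1_S .
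\]
Then $q\le\sigma(q)\le\beta$. The function $\sigma$ is nondecreasing and Lipschitz,
with $\sigma'=\mathbf 1_S$ almost everywhere, and it maps $B$ onto
$[\beta-|S|,\beta]$. The number of other agents in $U(q)$ has the same binomial
distribution as the number of other agents above $\sigma(q)$. An agent with
quantile $q\in S$ is therefore marked with probability
\[
R_{\lambda(q)}(\sigma(q))-R_\kappa(\sigma(q))\le L(\sigma(q)),
\]
where the inequality holds because $\lambda(q)\le\lambda(\sigma(q))$. Taking
expectations in Step~3, changing variables, and using the hypothesis, we obtain
\[
\int_S\ell\ \le\ \int_SL(\sigma(q))\,dq\ =\ \int_{\beta-|S|}^\beta L\ \le\
\varphi\,|S| .
\]
Since $\ell>\varphi$ on $S$, this forces $|S|=0$, which is the first assertion.

Moving tickets does not change the number of unserved agents, so
$\int_B\ell=\int_BL$. If $\int_B(L-\varphi)=0$, then $\ell-\varphi$ is almost
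everywhere nonpositive and has integral zero. This gives the second assertion.
\end{proof}

\subsection{Constructing the mechanism}

\begin{proof}[Proof of Proposition~\ref{prop:feasible}]
We treat the agents in each block separately.

\emph{Efficient blocks.}
Give an object to every agent in the block whose rank is at most $m$. By
Lemma~\ref{lem:blocks}(b), we can apply Lemma~\ref{lem:balance} with $\kappa=k$ and
$\lambda\equiv m$. Audit the resulting ticket holders, all of whom are winners.
Almost everywhere on the block, $P=R_m=P_\varphi$ and
$A=P_\varphi-\ell\ge A_\varphi\ge0$. Cancelling each audit with a suitable
probability that depends on the agent's quantile gives $A=A_\varphi$.

\emph{Lottery blocks.}
Reflect the quantiles by $q\mapsto1-q$, which turns rank $r$ into rank $n+1-r$. In
the reflected order, take $\kappa=n-m$ and $\lambda=n-\rho$. This $\lambda$ is
nondecreasing in the reflected quantile by Lemma~\ref{lem:blocks}(a). In terms of
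the original rank $r$, an agent initially holds a ticket if $r>m$, and he is
eligible if $r>\rho(q)$. The initial load is thus $R_m-R_\rho$, and
Lemma~\ref{lem:blocks}(c) supplies both hypotheses of Lemma~\ref{lem:balance}. We
obtain a reassignment with load $\varphi$ almost everywhere.

Give an object to every agent in the block who ends up without a ticket. These are
the merit winners and the unserved agents. Audit the merit winners. By
\eqref{eq:P}, almost everywhere on the block $P=R_\rho+\varphi=P_\varphi$ and
$A=R_\rho=A_\varphi$.

\emph{Capacities.}
Each block uses exactly as many objects as it has agents of rank at most $m$. It
uses at most as many audits as it has agents of rank at most $k$; in a lottery
block this holds because $\rho\le k$. Summing over blocks gives exactly $m$ objects
and at most $k$ audits.

\emph{Null sets.}
The construction covers all profiles outside a null set, in which we include those
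with a tie or with a quantile at the endpoint of a block. On that set, allocate
nothing and audit no one. Let $Z$ be the null set of quantiles at which
$(P,A)\ne(P_\varphi,A_\varphi)$. Whenever exactly one agent reports a quantile
$q\in Z$, override the mechanism. Give that agent an object with an audit with
probability $A_\varphi(q)$ and an object without an audit with probability
$\varphi$. Give no object or audit to anyone else. These probabilities are valid by
Lemma~\ref{lem:blocks}(a). An agent's rivals are almost surely outside $Z$, so this
corrects the interim rules on $Z$ and changes them nowhere else.

The mechanism now induces $(P_\varphi,A_\varphi)$ everywhere. This pair satisfies
\eqref{eq:ic} by Lemma~\ref{lem:blocks}(a), so permuting the agents' names at
random makes the mechanism symmetric and BIC.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Since $|c_\varphi-c_\psi|\le n|\varphi-\psi|$, the function $V$ is continuous and
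attains its maximum on $\Phi$. Let $\varphi$ be a maximizer. By
Proposition~\ref{prop:feasible}, a BIC mechanism induces $(P_\varphi,A_\varphi)$.
By Lemma~\ref{lem:bound}, it yields $V(\varphi)$ and no BIC mechanism yields
more.\qed

\end{document}
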